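# Minimax Regret for Gambling with a Track Take

Claude

*Autonomous unpublished manuscript*

***Abstract*—A gambler bets on $n$ races among $m$ horses. The odds change from race to race, the track keeps a percentage, and money may be held back as cash. How close can the gambler stay, for all odds and all outcomes, to Kelly's rule run with the win probabilities that turn out best? Do mixtures remain nearly optimal? And does it matter whether $n$ is known?**

**Without a take the odds cancel. The minimax regret is then Shtarkov's value $\log c_n$, mixtures attain it asymptotically, and ignorance of $n$ costs a bounded amount. With a take the odds do not cancel. We show that the minimax regret is nevertheless exactly $\log c_n$, for every $n$ and $m$, and we give a strategy that attains it. The other two conclusions fail for every positive take. The best mixture has regret $(m-1)\log n+O(1)$, twice the minimax level. If $n$ is not known, the best guarantee valid at all times is**

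$$\frac{m-1}{2}\log(n\log\log n)+O(1).$$

**A gambler who fixes a forecast before seeing the odds has linear regret. The bound $\log c_n$ extends to betting exchanges, but not to all markets.**

***Index Terms*—Kelly gambling, law of the iterated logarithm, minimax regret, normalized maximum likelihood, subfair odds.**

## I. Introduction

We consider gambling on an arbitrary sequence of winners $x_1,x_2,\ldots$ from $\mathcal X=\{1,\ldots,m\}$, with $m\ge2$ and $d=m-1$. Before each race the track posts odds, which we record as prices: a ticket paying one unit if horse $i$ wins costs $a_i>0$. The *take* is $\varepsilon=\sum_i a_i-1$.

A gambler who believes in win probabilities $\theta$, and who must stake everything, bets in the proportions $\theta$ whatever the odds. The odds then drop out of every ratio of wealths. Xie and Barron [22, Sec. VI] use this fact to identify gambling with data compression. The minimax regret against the best $\theta$ is Shtarkov's [18] value

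$$\log c_n=\log\sum_{x^n}\max_\theta p(x^n|\theta)=\frac d2\log\frac n{2\pi}+\log\frac{\Gamma(1/2)^m}{\Gamma(m/2)}+o(1),$$

where $p(x^n|\theta)=\prod_t\theta_{x_t}$. They show that a modified Jeffreys mixture attains it up to $o(1)$. The unmodified mixture does not need to know $n$ and comes within a constant.

When the take is positive, staking everything is wasteful. Kelly [12] showed that one should back only the horses whose odds are good enough and keep the rest in cash. The set of horses backed depends on both $\theta$ and the current prices. As a result, the wealth $W_n(\theta)$ of Kelly's gambler is no longer proportional to a likelihood. It can have many local maxima, and it has corners at places chosen by the track.

We ask for the minimax regret relative to $\max_\theta W_n(\theta)$. The answers are in the last column of the table.

| Strategies allowed | No take | Take $\varepsilon>0$ |
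|---|---|---|
| All, $n$ known | $\log c_n$ | $\log c_n$ |
| All, $n$ unknown | $\frac d2\log n+O(1)$ | $\frac d2\log(n\log\log n)+O(1)$ |
| Mixtures over $\theta$ | $\log c_n+o(1)$ | $d\log n+O(1)$ |
| Forecast fixed before the odds | $\log c_n$ | at least $\frac nm\log(1+\varepsilon)$ |

The nearest exact result is that of Ordentlich and Cover [17], who found that constant portfolios of $m$ stocks have minimax regret $\log c_n$. Kelly's gamblers do not hold constant portfolios when prices vary, so that theorem does not apply here. Families of strategies that react to the market were treated with mixtures by Cross and Barron [6] and by Akcoglu, Drineas, and Kao [1]. In our problem the mixture argument of Blum and Kalai [3] gives $d\log n+O(1)$. This is the best bound we know how to obtain directly from earlier work, and we show that no mixture improves on it.

Chaining bounds that can beat mixtures are given by Cesa-Bianchi and Lugosi [4] and by Jia, Polyanskiy, and Rakhlin [11]. They concern probability forecasts rather than payoffs constrained by prices, and they do not identify additive constants. A Lipschitz condition on a $d$-parameter family does not by itself give the factor $d/2$ [21]. Liu, Attias, and Roy [14] express minimax regret under adaptive side information as a supremum of Shtarkov sums. Mourtada [16] proved that contracting a Gaussian location model cannot increase its minimax regret. Our first theorem is a comparison of the same kind, for the multinomial model and adaptively chosen maps.

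Concerning the horizon, Watanabe and Roos [20] showed that, without a take, no strategy independent of $n$ attains $\log c_n+o(1)$. The loss there is bounded, whereas with a take it is not. Corenflos [5] recently found an iterated-logarithm price of anytime validity in a Gaussian testing problem, under an expected-growth criterion.

Section II describes Kelly's rule and Section III states the results. The proofs are in Sections IV–VI, and Section VII treats other markets. Three lemmas are proved in the Appendix.

## II. Preliminaries

Logarithms are natural, and $K$ denotes constants depending only on $m$. For $y\in\mathbb R_+^m$ we write $y(A)=\sum_{i\in A}y_i$ and $|y|=y(\mathcal X)$. Inequalities between vectors are coordinatewise, $e_j$ is the $j$th unit vector, and $\|\cdot\|$ is the Euclidean norm. Prices always satisfy $|a|\ge1$.

Holding cash $b\ge0$ and staking $s_i\ge0$ on horse $i$ pays $b+s_i/a_i$ if $i$ wins. Let $\mathcal Q(a)$ be the set of probability vectors $q\le a$. By linear programming duality, the least capital that secures at least the payoff $v\in\mathbb R_+^m$ is

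$$\operatorname{cost}(v)=\min_{b\ge0}\Big\{b+\sum_i a_i(v_i-b)_+\Big\}=\max_{q\in\mathcal Q(a)}\sum_i q_iv_i.\tag{1}$$

It is useful to write Kelly's rule for beliefs $y\in\mathbb R^m_+$ that need not be normalized:

$$b(y)=\min_{A:\,a(A)<1}\frac{y(A^c)}{1-a(A)},\qquad w_i(y)=\max\Big\{\frac{y_i}{a_i},\,b(y)\Big\}.\tag{2}$$

Parts (i) and (ii) below are due to Kelly [12]; see also [15] for this form of the rule. Part (iii) is the property on which our upper bounds rest.

*Theorem 0:*

(i) Capital $|y|$ buys the payoff $w(y)$, with cash $b(y)$.

(ii) For a positive probability vector $\theta$, the payoff $w(\theta)$ maximizes $\sum_i\theta_i\log v_i$ subject to $\operatorname{cost}(v)\le1$.

(iii) The maps $b$ and $w$ are positively homogeneous and nondecreasing in every coordinate of $y$.

*Proof:* Part (iii) can be read from (2). The capital used in (i) is

$$b+\sum_i(y_i-a_ib)_+=\max_A\{y(A)+b(1-a(A))\}.$$

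Sets with $a(A)\ge1$ give at most $|y|$. At $b=b(y)$ the other sets also give at most $|y|$, and the minimizer in (2) gives equality.

For (ii), note that $b=b(\theta)>0$ and put $q_i=\theta_i/w_i(\theta)$. Then $q_i\le a_i$, with equality when $w_i>b$. By (i), $1=\sum_iq_iw_i=b|q|+1-b$, so $q\in\mathcal Q(a)$. Hence $\sum_i\theta_iv_i/w_i\le1$ by (1), and Jensen's inequality finishes the proof. □

We record two consequences. If $q\in\mathcal Q(a)$, then $b(q)=1$ and $w(q)=(1,\ldots,1)$, so gambler $q$ does not bet. Suppose also that $q$ is positive, let $\theta$ be a probability vector, and put $z_i=\theta_i/q_i$. Part (iii) and the choice $A=\emptyset$ give

$$\min_l z_l\le b(\theta)\le w_i(\theta)\le\max_l z_l,\qquad b(\theta)\le1.\tag{3}$$

If moreover $a=q+\varepsilon e_j$, the choice $A=\mathcal X\setminus\{j\}$ together with (3) gives

$$b(\theta)\le z_j,\qquad\text{and}\qquad w(\theta)=z\ \text{ when }z_j=\min_l z_l.\tag{4}$$

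Let $w^{(t)}$ be the map (2) for the prices of race $t$. For $\theta$ in the probability simplex, put

$$W_n(\theta)=\prod_{t=1}^n w^{(t)}_{x_t}(\theta).$$

A *strategy* starts with capital $S_0=1$ and chooses each bet knowing the past and the current prices. Its wealth after $n$ races is $S_n$, and its *regret* is

$$\log\big(\max_\theta W_n(\theta)/S_n\big).$$

Let $r_n(\varepsilon)$ be the infimum over strategies of the supremum of the regret over all winners and all price sequences with take $\varepsilon$ in each race.

Suppose that prices $a^{(t)}$ and vectors $q^{(t)}\in\mathcal Q(a^{(t)})$ are given as functions of the earlier winners, and let $Q(x^n)=\prod_tq^{(t)}_{x_t}$. By (1), the wealth of every strategy is a supermartingale under $Q$. Therefore every strategy has, on some sequence, regret at least

$$\log\sum_{x^n}Q(x^n)\max_\theta W_n(\theta).\tag{5}$$

## III. Main Results

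*Theorem 1:* For all $n\ge1$ and $0\le\varepsilon<1$,

$$r_n(\varepsilon)=\log c_n.$$

The strategy (6) below has regret at most $\log c_n$ for all winners and all prices, even if the take varies from race to race.

To state the result for an unknown horizon, put $L_n=\log\log(n+15)$, so that $L_n\ge1$.

*Theorem 2:*

(a) There is a single strategy whose regret is at most $\frac d2\log(nL_n)+K$ for all $n\ge1$, all winners, and all prices.

(b) Let $0<\varepsilon<1$. There are a rule setting prices with take $\varepsilon$ as a function of the earlier winners, a distribution $\bar P$ on infinite sequences, and a constant $K_\varepsilon$ depending on $m$ and $\varepsilon$, with the following property. For every strategy and every $s>0$, with $\bar P$-probability at least $1-e^{-s}$, the regret is at least

$$\frac d2\log(nL_n)-K_\varepsilon-s$$

for infinitely many $n$.

There are two natural ways to carry the strategies of [22] over to a track with a take. A *mixture* divides the initial capital among the Kelly gamblers according to a prior $\mu$, so that $S_n=\int W_n\,d\mu$. A *forecaster* computes a probability vector $p$ from the earlier prices and winners, then sees the current prices and buys $w(p)$ per unit of capital. Without a take, a mixture is the same as the forecaster that uses its predictive distribution. With a take they differ, and neither is asymptotically minimax.

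*Theorem 3:* Let $0<\varepsilon<1$.

(a) The uniform mixture has regret at most $\log\binom{n+d}{d}$. If $(1+\varepsilon)^{n/(2m)}\ge n^d$, then every mixture has regret at least $d\log n-K$ on some sequence of races with take $\varepsilon$. The prior may depend on $n$ and $\varepsilon$.

(b) Every forecaster has regret at least $(n/m)\log(1+\varepsilon)$ on some sequence of races with take $\varepsilon$.

*Remark 1:* The three logarithmic rates correspond to three widths of the peak of $W_n$. Without a take, an interior peak has width of order $n^{-1/2}$. With a take, the track can form a corner of width $1/n$, and a mixture must pay for it. The best strategy behaves as if the slope at a corner were a sum of $n$ bounded martingale differences. Such a sum has size $\sqrt n$ at a given time, and size $\sqrt{n\log\log n}$ at the worst times.

*Remark 2:* The lower bound in Theorem 1 reaches the exact constant by using very long odds on all horses but one, with the remaining horse priced at one or more. The orders of growth do not depend on this. The prices in Theorem 2(b) can be taken within $2\varepsilon$ of $1/m$. For the constant prices of the learning races in that proof, (5) and Stirling's formula already give $\frac d2\log n-O(1)$.

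*Remark 3:* By Theorem 3(a), a take of order $(\log n)/n$ is enough to double the leading term of the regret of mixtures.

*Remark 4:* Suppose the winners are independent with law $\theta$ and the prices depend only on the past. In each race a forecaster loses at most $D(\theta\|p)$ in expected log wealth relative to gambler $\theta$ [2]. So the forecasts of [22] keep their bound on expected regret, although their worst-case regret becomes linear.

*Remark 5:* For fixed $m$, regret $\log c_n+m/n$ is attainable with a number of arithmetic operations polynomial in $n$. In (6), group the continuations by composition and maximize only over vectors $\theta'$ whose coordinates are multiples of $1/(n^2+m)$. The proof of the upper bound is unchanged for this smaller family. Every $\theta$ has a grid point $\theta'\ge\theta/(1+m/n^2)$, and then $W_n(\theta')\ge e^{-m/n}W_n(\theta)$ by Theorem 0(iii).

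We make no claim of efficiency for the strategy of Theorem 2(a), and we do not determine the best additive constant in Theorem 2.

## IV. Proof for a Known Horizon

The argument replaces one race at a time by a race without a take, in the manner of the usual proof of the contraction principle for Rademacher averages [13]. After $t$ races put

$$\Phi_t=\sum_{u\in\mathcal X^{n-t}}\max_\theta W_t(\theta)\,p(u|\theta).$$

Thus $\Phi_t>0$, $\Phi_0=c_n$, and $\Phi_n=\max_\theta W_n(\theta)$.

For each $u\in\mathcal X^{n-t-1}$ define an unnormalized belief $M^u$ by

$$M^u_i=\max_\theta W_t(\theta)\,p(u|\theta)\,\theta_i .$$

The maximizing $\theta$ may differ from one coordinate to the next. We have $\sum_u|M^u|=\Phi_t$. So by Theorem 0(i), each unit of capital in race $t+1$ can buy the payoff

$$v=\frac1{\Phi_t}\sum_{u\in\mathcal X^{n-t-1}}w^{(t+1)}(M^u).\tag{6}$$

This is our strategy. When there is no take it is normalized maximum likelihood.

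For every $\theta$, the vector $W_t(\theta)p(u|\theta)\,\theta$ is at most $M^u$. Theorem 0(iii) gives

$$W_t(\theta)\,p(u|\theta)\,w^{(t+1)}_i(\theta)\le w^{(t+1)}_i(M^u).$$

Set $i=x_{t+1}$, maximize over $\theta$, and sum over $u$. The result is $\Phi_{t+1}\le\Phi_tv_{x_{t+1}}$. Multiplying over $t$ gives

$$S_n\ge\frac{\Phi_n}{\Phi_0}=\frac{\max_\theta W_n(\theta)}{c_n},$$

which is the upper bound.

For the lower bound with $\varepsilon=0$, use (5) with $q=a$. For $\varepsilon>0$, take $0<\eta\le\varepsilon/d$ and use in every race

$$q=(\eta,\ldots,\eta,1-d\eta),\qquad a=q+\varepsilon e_m.$$

Since $a_m\ge1$, no set $A$ in (2) contains $m$, and so $b(\theta)\ge\theta_m$. It follows that $q_iw_i(\theta)\ge(1-d\eta)\theta_i$ for all $i$. By (5),

$$r_n(\varepsilon)\ge\log c_n+n\log(1-d\eta).$$

Letting $\eta\to0$ proves Theorem 1. □

## V. Proof for an Unknown Horizon

### A. The Upper Bound

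Put $\rho_n=(nL_n)^{-1/2}\le1$. For a history $h$ of $n\ge1$ prices and winners let

$$G(h)=\rho_n^d\max_\theta W_n(\theta),$$

and let $G=0$ on the empty history. We must show that a bounded initial capital can be kept above $G$ forever. The first step is the standard reduction for superhedging an American claim [8].

A *plan* is a finite $m$-ary tree whose internal nodes are labeled by pairs $(a,q)$ with $q\in\mathcal Q(a)$. The labels $q$ define a distribution on the leaves. The value of a plan from $h$ is the expectation of $G$ at the history obtained by extending $h$ along the path to the leaf. Let $U(h)$ be the supremum of these values.

The trivial plan gives $U\ge G$. Joining $m$ plans at a new root gives

$$\sum_iq_iU(h,a,i)\le U(h)\qquad\text{for all }a\text{ and all }q\in\mathcal Q(a).$$

The set $\mathcal Q(a)$ contains the positive vector $a/|a|$, so finiteness of $U$ passes from $h$ to its extensions. By (1), capital $U(h)$ buys the payoff $U(h,a,\cdot)$. It therefore suffices to prove that every plan from the empty history has value at most $K$.

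Fix a nontrivial plan. Lemma 1 attaches to each internal node a Lipschitz, nondecreasing, homogeneous map $\Lambda$ such that

$$|\Lambda(y)|=|y|,\qquad \Lambda_i(y)\ge q_iw_i(y).$$

Discard the branches with $q_i=0$, on which $\Lambda_i$ vanishes. For $y\ne0$ and a leaf $x$, let $P_y(x)$ be the product of the factors $\Lambda_{x_t}(y)/|y|$ along its path. Then $P_y$ is a probability distribution on the leaves and is unchanged by scaling $y$. Writing $n(x)$ for the depth of $x$, the value of the plan is at most

$$\sum_x\rho_{n(x)}^d\max_yP_y(x).\tag{7}$$

Scale $y$ so that its largest coordinate is one. At the cost of a factor $m$, it is enough to treat the case where this coordinate is $y_m$. For a leaf of depth $n$, raise every coordinate below $1/n$ up to $1/n$. No $\Lambda_i$ decreases, and $|y|$ grows by a factor of at most $1+d/n$. So $P_y(x)$ falls by a factor of at most $e^d$. We may therefore restrict the maximum in (7) to

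$$y=(\xi_1^2,\ldots,\xi_d^2,1),\qquad\xi\in D_n=[n^{-1/2},2]^d.$$

We now apply a Sobolev inequality to a root of the likelihood, a device in the spirit of Ibragimov and Has'minskii [10]. Since $m>d$, Morrey's inequality [7] states that a Lipschitz function $F$ on a $d$-dimensional cube of side $\rho$ satisfies

$$\max|F|^m\le K\rho^{-d}\int\Big(|F|^m+\rho^m\sum_i|\partial_iF|^m\Big).$$

Every point of $D_n$ lies in a cube of side $\rho_n$ contained in $D_n$. The function $F=P_y(x)^{1/m}$ is positive and Lipschitz in $\xi$ on $D_n$. Hence

$$\rho_n^d\max_{D_n}P_y(x)\le K\int_{D_n}P_y(x)\Big(1+\sum_{i=1}^d\big|\rho_n\,\partial_{\xi_i}\log P_y(x)\big|^m\Big)d\xi.\tag{8}$$

Fix $i\le d$ and a point $\xi\in(0,2]^d$ at which the finitely many maps $\xi\mapsto\Lambda(y)$ are all differentiable. Almost every point qualifies. Along a path put

$$\eta_t=\frac{y_i\,\partial_{y_i}\Lambda_{x_t}(y)}{\Lambda_{x_t}(y)},\qquad Z_n=\sum_{t\le n}\Big(\eta_t-\frac{y_i}{|y|}\Big),$$

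and keep $Z_n$ constant once a leaf is reached. Then $\partial_{\xi_i}\log P_y(x)=2Z_{n(x)}/\sqrt{y_i}$.

Multiplying $y_i$ by $1+\delta$, with $\delta>0$, multiplies each coordinate of $\Lambda$ by a factor between $1$ and $1+\delta$. So $0\le\eta_t\le1$. Differentiating $|\Lambda(y)|=|y|$ shows that the conditional mean of $\eta_t$ under $P_y$ is $y_i/|y|$. Thus $Z_n$ is a martingale with increments bounded by one and conditional variances at most $y_i/|y|\le y_i$.

If $\xi\in D_n$, then $n\ge1/y_i$. Summing (8) over the leaves therefore bounds (7) by

$$K\int_{(0,2]^d}\Big(1+\sum_{i=1}^dE_y\sup_{n\ge1/y_i}\Big|\frac{2Z_n}{\sqrt{ny_iL_n}}\Big|^m\Big)d\xi,$$

where $Z_n$ in the $i$th term is the martingale for coordinate $i$. By Lemma 2 the integrand is bounded by a constant depending only on $m$. This proves Theorem 2(a).

### B. The Lower Bound

The track will repeatedly estimate $\theta$ and place a corner of $W_n$ near the estimate. Now and then chance makes the corner steep.

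Fix a positive probability vector $q^\circ$ with $q^\circ_i<1/m$ for all $i<m$. It may be as close to uniform as we wish. In the plane $\sum_i\theta_i=1$, let $B$ be a closed ball about the uniform vector, small enough that for all $\theta,\phi\in B$ and all $i$,

$$\theta_i\ge\frac1{2m},\qquad\frac{\theta_m}{q_m^\circ}\le\frac{\theta_i}{q_i^\circ},\qquad\max_l\frac{\theta_l}{\phi_l}\le(1+\varepsilon)\min_l\frac{\theta_l}{\phi_l}.\tag{9}$$

We use two kinds of races.

- A *learning race* has $q=q^\circ$ and $a=q^\circ+\varepsilon e_m$. By (4), $q_iw_i(\theta)=\theta_i$ for every $\theta\in B$.
- A *$(\phi,j)$ race*, with $\phi\in B$, has $q=\phi$ and $a=\phi+\varepsilon e_j$. Gambler $\phi$ does not bet. By Lemma 3(i), the numbers $q_iw_i(\theta)$ sum to one for every $\theta\in B$.

So for any rule that chooses among these races from the past, $P_\theta(x^n)=Q(x^n)W_n(\theta)$ defines a distribution on infinite sequences for each $\theta\in B$. Let $\bar W_n$ be the average of $W_n$ over $B$, and let $\bar P=Q\bar W_n$ be the corresponding mixture of the $P_\theta$.

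The rule works in epochs $k=1,2,\ldots$. In epoch $k$ put

$$\ell=2^k,\qquad R^2=\frac{\log(k+1)}{2K_0},$$

with $K_0$ from Lemma 3. The epoch opens with $\ell$ learning races. Let $\tilde\theta$ be the vector of relative frequencies of their winners, and let $t$ be the time at which they end. The posterior density $f$ of $\theta$ at time $t$ is proportional to $W_t$ on $B$ and is zero elsewhere.

Let $\kappa$ be the $d$-dimensional probability density proportional to $\exp(-R\sqrt\ell\,\|\cdot\|/2)$. Since $f*\kappa$ integrates to one, the compact set

$$H=\{\phi\in B:\ (f*\kappa)(\phi)\le3f(\phi)\}$$

has posterior probability at least $2/3$. Let $\phi$ be a point of $H$ nearest to $\tilde\theta$. The epoch concludes with a block of $\ell$ races of type $(\phi,1)$ and a block of $\ell$ races of type $(\phi,2)$. It ends at time $n=6(2^k-1)$.

Call a $(\phi,j)$ block *unlucky* if every horse $i\ne j$ wins at most $\ell\phi_i-R\sqrt\ell$ of its races. Call the epoch unlucky if both blocks are.

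We first show that an unlucky epoch produces a narrow peak. By Lemma 3(ii), its two blocks multiply the wealth of each $\theta\in B$ by at most

$$\exp\Big(-R\sqrt\ell\sum_i(\theta_i-\phi_i)_+\Big)\le\exp\big(-R\sqrt\ell\,\|\theta-\phi\|/2\big).$$

They leave the wealth of $\phi$ unchanged. Since $\bar W_tf(\phi)=W_t(\phi)/\operatorname{vol}(B)$ and $\phi\in H$,

$$\bar W_n\le\frac{K\,\bar W_t\,(f*\kappa)(\phi)}{(R^2\ell)^{d/2}}\le\frac{3K\,W_n(\phi)}{\operatorname{vol}(B)\,(R^2\ell)^{d/2}}.\tag{10}$$

We next show that unlucky epochs recur. Condition on everything before epoch $k$. For each $\theta\in B$ we have $E_\theta\|\tilde\theta-\theta\|^2\le1/\ell$. So the expected posterior mass outside the ball of radius $2/\sqrt\ell$ about $\tilde\theta$ is at most $1/4$. With probability at least $1/2$, that ball therefore has posterior mass at least $1/2$.

On this event the ball meets $H$, and so it contains $\phi$. The set $\{\|\theta-\phi\|\le4/\sqrt\ell\}$ then has posterior mass at least $1/2$. Given $\theta$ and the past, the two blocks are independent. For all large $k$, Lemma 3(iii) now shows that epoch $k$ is unlucky with conditional probability at least

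$$\tfrac14e^{-2K_0R^2}=\frac1{4(k+1)}.$$

By Lévy's conditional form of the Borel–Cantelli lemma, infinitely many epochs are unlucky with $\bar P$-probability one.

The last step follows the reasoning of [22, Remark 8]. For any strategy, $S_n/\bar W_n$ is a nonnegative supermartingale under $\bar P$ that starts at one. With probability at least $1-e^{-s}$ it never exceeds $e^s$. On this event, (10) shows that the regret at the end of every unlucky epoch is at least $\frac d2\log(R^2\ell)-s$, minus a constant depending on $m$ and $\varepsilon$. Since $R^2\ell\ge nL_n/K$, Theorem 2(b) follows. □

## VI. Mixtures and Forecasters

*Proof of Theorem 3(a):* The upper bound uses the argument of [3]. Let $\hat\theta$ maximize $W_n$. For $0\le\lambda\le1$, the set $\{\theta\ge\lambda\hat\theta\}$ has uniform probability $(1-\lambda)^d$. On this set $W_n(\theta)\ge\lambda^nW_n(\hat\theta)$ by Theorem 0(iii). Hence

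$$\frac{S_n}{W_n(\hat\theta)}\ge\int_0^1n\lambda^{n-1}(1-\lambda)^d\,d\lambda=\binom{n+d}d^{-1}.$$

For the lower bound, let $T$ be a vector of counts with total $n$ and all $T_i\ge n/(2m)$. Put $\phi=T/n$, take any sequence of winners with these counts, and give race $t$ the prices $\phi+\varepsilon e_{x_t}$. Then $W_n(\phi)=1$.

Let $z_i=\theta_i/\phi_i$. By (2)–(4), a race won by $i$ multiplies the wealth of $\theta$ by at most

$$\max\Big\{\frac{z_i}{1+\varepsilon},\ \min(1,z_i)\Big\}=\frac{z_i}{\min\{\max(z_i,1),\,1+\varepsilon\}}.$$

We have $\prod_iz_i^{T_i}\le1$, because $\phi$ maximizes the likelihood. Also $\max_iz_i\ge1+\|\theta-\phi\|_1/(2m)$. Using $\log(1+h)\ge h/2$ for $0\le h\le1$, we obtain

$$W_n(\theta)\le(1+\varepsilon)^{-n/(2m)}+\exp\big(-\|n\theta-T\|_1/(8m^2)\big).$$

The first term is at most $n^{-d}$ by assumption. The second has sum at most $K$ over all integer vectors $T$, uniformly in $\theta$.

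Once $n$ exceeds a constant depending on $m$, there are at least $n^d/K$ admissible vectors $T$. For one of them, $\int W_n\,d\mu\le Kn^{-d}$. Smaller $n$ are covered by enlarging $K$, since worst-case regret is nonnegative by Theorem 1. □

*Proof of Theorem 3(b):* Put $\gamma=\varepsilon/d$ and consider the $m$ gamblers

$$\theta^j=\frac{1-\gamma}m(1,\ldots,1)+\gamma e_j,\qquad j=1,\ldots,m.$$

Given the forecast $p$, let the winner $x$ minimize $p_x$, so that $p_x\le1/m$. We choose prices $a\ge p$ with take $\varepsilon$, so the forecaster does not bet.

If $p_x\le(1-\gamma)/m$, choose any such positive prices with $a_x\le(1-\gamma)/m$. Then $w_x(\theta^j)\ge1$ for every $j$.

Otherwise take $a_x=p_x$ and $a_i=p_i+\gamma$ for $i\ne x$. Then $\theta^j\le a$ for all $j\ne x$, so those gamblers do not bet.

In both cases $w_x(\theta^x)\ge m\theta^x_x=1+\varepsilon$. Thus $\prod_jW_n(\theta^j)\ge(1+\varepsilon)^n$, while $S_n=1$. □

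## VII. Other Betting Markets

Consider a market on $m$ outcomes in which $\operatorname{cost}(v)=\max_{q\in\mathcal Q}\sum_iq_iv_i$, where $\mathcal Q$ is a compact convex set of probability vectors containing a positive vector. For positive $y$, let $w(y)$ be the unique maximizer of

$$J_y(v)=\sum_iy_i\log v_i-\operatorname{cost}(v).$$

Scaling $v$ shows that $w$ is homogeneous and that $w(y)$ costs $|y|$. So $w(\theta)$ is the log-optimal payoff for the belief $\theta$. Define regret as before, with a supremum over positive $\theta$. Call the market *submodular* if

$$\operatorname{cost}(v\wedge v')+\operatorname{cost}(v\vee v')\le\operatorname{cost}(v)+\operatorname{cost}(v')\qquad\text{for all }v,v'.$$

*Theorem 4:* For any sequence of submodular markets, the strategy (6) has regret at most $\log c_n$.

*Proof:* Section IV applies, with suprema in place of maxima, once $w$ is known to be nondecreasing. This follows by Topkis's argument [19]. Let $y\le y'$, $v=w(y)$, and $v'=w(y')$. Then

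$$J_y(v\wedge v')+J_{y'}(v\vee v')-J_y(v)-J_{y'}(v')\ge\sum_i(y_i'-y_i)\Big(\log\frac{v_i}{v_i'}\Big)_+\ge0.$$

So $v\wedge v'$ also maximizes $J_y$. By uniqueness, $v\le v'$. □

An example is a betting exchange, where a ticket on horse $i$ can be bought at $a_i$ and sold at $a_i'\in[0,a_i]$, with $|a'|<1\le|a|$. Here

$$\operatorname{cost}(v)=\min_{b\in\mathbb R}\Big\{b+\sum_i\big[a_i(v_i-b)_+-a_i'(b-v_i)_+\big]\Big\}.$$

Each summand is a convex function of $v_i-b$, and hence is submodular in $(v,b)$. Minimizing over $b$ preserves submodularity.

Some condition on the market is needed. Let $m=n=3$ and let the first two races have no take. In the third race offer only even-money bets between horses 1 and 2, refunded if horse 3 wins. This market has $\mathcal Q=\{q:q_1=q_2\}$, and $w_i(\theta)=2\theta_i/(\theta_1+\theta_2)$ for $i=1,2$.

Apply (5) with $q=(\frac12,\frac12,0)$ in the third race. Group the terms according to whether horse 3 wins two, one, or none of the first two races. The sum is

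$$2+\frac54+\frac{26}9=\frac{221}{36}>\frac{212}{36}=c_3.$$

So a single race with refunds can push the minimax regret above $\log c_n$.

## Appendix

*Lemma 1:* (A mass-preserving map that dominates Kelly's payoff). Let $q\in\mathcal Q(a)$. There is a continuous, piecewise linear, nondecreasing, positively homogeneous map $\Lambda:\mathbb R_+^m\to\mathbb R_+^m$ such that

$$|\Lambda(y)|=|y|,\qquad\Lambda_i(y)\ge q_iw_i(y).$$

If $q_i=0$ then $\Lambda_i\equiv0$. If $q_i>0$ then $\Lambda_i(y)>0$ for positive $y$.

*Proof:* Put $\alpha_i=q_i/a_i\in[0,1]$ and

$$\beta(y)=\min_{A:\,q(A)<1}\frac{|y|-\sum_{i\in A}\alpha_iy_i}{1-q(A)},\qquad\Lambda_i(y)=\max\{\alpha_iy_i,\ q_i\beta(y)\}.$$

Each numerator is linear in $y$ with nonnegative coefficients. This gives all the claims except the two displayed ones. As in Theorem 0(i),

$$|\Lambda(y)|=\max_A\Big\{\sum_{i\in A}\alpha_iy_i+\beta(y)(1-q(A))\Big\}=|y|.$$

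By (1) and Theorem 0(i), every set $A$ satisfies

$$\sum_{i\in A}\alpha_iy_i+b(y)(1-q(A))\le\sum_iq_iw_i(y)\le|y|.$$

Hence $b(y)\le\beta(y)$, and so $q_iw_i(y)\le\Lambda_i(y)$. □

*Lemma 2:* (A uniform maximal inequality of iterated-logarithm type). Let $Z_n$ be a martingale with $Z_0=0$, increments bounded by one in absolute value, and conditional variances at most $\sigma^2>0$. Then

$$Y=\sup_{n\ge1/\sigma^2}\frac{|Z_n|}{\sqrt{n\sigma^2L_n}}$$

satisfies $EY^m\le K$.

*Proof:* Freedman's inequality [9] gives

$$P\Big(\max_{n\le N}|Z_n|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2(s+N\sigma^2)}\Big).$$

For $l\ge0$ put $N_l=2^l\lceil1/\sigma^2\rceil$, $V=N_l\sigma^2\ge2^l$, and $L=L_{N_l}$. For $u\ge1$, the probability that the ratio defining $Y$ exceeds $u$ at some $n\in[N_l,2N_l)$ is at most

$$2\exp\big(-\min\{u\sqrt{VL}/4,\ u^2L/8\}\big)\le2(l+2)^{-cu}.$$

Here $c>0$ is an absolute constant, because $\sqrt{VL}\ge2^{l/2}$ and $L\ge L_{2^l}$ are both at least a constant multiple of $\log(l+2)$. Summing over $l$ gives $P(Y>u)\le8\cdot2^{-cu}$ for $u\ge2/c$. □

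*Lemma 3:* (Unlucky blocks). Let $B$ satisfy (9), let $\theta,\phi\in B$, and consider a block of $\ell$ races of type $(\phi,j)$.

(i) The numbers $p_i=\phi_iw_i(\theta)$ form a probability vector.

(ii) An unlucky block multiplies the wealth of $\theta$ by at most

$$\exp\Big(-R\sqrt\ell\sum_{i\ne j}(\theta_i-\phi_i)_+\Big).$$

(iii) There is a constant $K_0$, depending only on $m$, with the following property. If $\|\theta-\phi\|\le4/\sqrt\ell$ and $2\le R\le\sqrt\ell/K_0$, then independent winners with law $p$ make the block unlucky with probability at least $e^{-K_0R^2}$.

*Proof:* Write $z_i=\theta_i/\phi_i$, $w=w(\theta)$, and $b=b(\theta)$. By (9) and (3),

$$\frac{\theta_j}{a_j}\le\frac{z_j}{1+\varepsilon}\le\min_iz_i\le b.$$

So $w_j=b$. By Theorem 0(i), $\sum_i\phi_iw_i=b+\sum_{i\ne j}a_i(w_i-b)=1$. This proves (i).

Let $N_i$ be the number of wins of horse $i$ in the block. By (i) and $w_j=b$,

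$$\sum_iN_i\log w_i\le\sum_iN_i(w_i-1)=\sum_{i\ne j}(N_i-\ell\phi_i)(w_i-b).$$

Since $b\le1$, for $i\ne j$ we have $w_i-b\ge(z_i-1)_+\ge(\theta_i-\phi_i)_+$. This proves (ii).

For (iii), inequality (3) gives $|p_i/\phi_i-1|\le8m/\sqrt\ell$. Put

$$\nu_i=\phi_i-\frac{2R}{\sqrt\ell}\quad(i\ne j),\qquad\nu_j=\phi_j+\frac{2dR}{\sqrt\ell}.$$

If $K_0$ is large enough, then $\nu$ is a probability vector, $p_i\ge1/(4m)$, and $|\nu_i-p_i|\le6mR/\sqrt\ell$. Therefore

$$\ell D(\nu\|p)\le\ell\sum_i\frac{(\nu_i-p_i)^2}{p_i}\le144m^4R^2.$$

Under $\nu$, Chebyshev's inequality shows that the block is unlucky with probability at least $1-R^{-2}\ge3/4$. Let $\delta$ be the probability of the same event under $p$. The data processing inequality gives

$$\tfrac34\log(1/\delta)\le144m^4R^2+\log2,$$

and (iii) follows. □
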